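# The Star Height Problem for Unions of Conjunctive Regular Path Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A recursive query is bounded if its recursion can be removed altogether. When it cannot, one would like to know how little recursion suffices. We answer this for unions of conjunctive regular path queries (UCRPQs) with one-way navigation. The *star height* of such a query is the least nesting depth of Kleene stars among all equivalent UCRPQs. Boundedness, which is ExpSpace-complete, is the case of star height 0.

We show that the star height is computable. Deciding whether it is at most $h$ is 2ExpSpace-complete for $h=1$ and 3ExpSpace-complete for every fixed $h\ge2$. The problem cannot be solved atom by atom: an atom whose language has arbitrarily large star height can be equivalent to a UCRPQ of star height 1.

The upper bounds come from a transfer theorem. For every class of regular languages that contains the finite languages and is closed under finite unions and quotients, rewritability into UCRPQs over the class reduces to separation by the class. We deduce that rewritability into UCRPQs whose only recursion has the form $a^*$, $w^*$ or $(a_1+\dots+a_n)^*$ is ExpSpace-complete in each of the three cases. We also deduce that every UCRPQ has a least set of letters on which recursion is needed.

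## 1 Introduction

Conjunctive regular path queries (CRPQs) and their unions are the navigational core of query languages for graphs and knowledge bases. Their only source of recursion is the Kleene star. The *boundedness problem* asks whether all stars can be eliminated from a query. Barceló, Figueira and Romero (2019) proved it ExpSpace-complete.

Query logs show that the stars used in practice are mostly very simple (Bonifati, Martens and Timm 2019), and simple stars can make static analysis much cheaper. This holds for containment (Figueira et al. 2020). It also holds for boundedness, which Figueira, Krishna, Mishra and Padmanabha (2024) proved $\Pi^p_2$-complete when every recursive atom has the form $w^*$ for a word $w$. The latter authors also asked how far an *unbounded* query can be simplified. For queries whose recursive atoms have the form $a^*$, they showed that there is a unique maximal set of letters on which recursion can be removed.

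This raises two general questions. Given an arbitrary query, what is the least amount of recursion that expresses it? And can it be moved into one of the simple fragments?

For a single regular language, the first question is the star height problem of Eggan (1963). Hashiguchi (1988) proved it decidable, and Kirsten (2005) placed it in 2ExpSpace. For queries there is a further difficulty. A rewriting may use any number of atoms in any arrangement, and its languages need not resemble those of the input. The decidability results for minimizing tree-width (Figueira and Morvan 2023) or the number of atoms (Figueira, Morvan and Romero 2025) concern the opposite situation, in which the shape of the rewriting is constrained and its languages are free.

**Contributions.** We show that the star height of a UCRPQ is computable, and we determine the complexity of every level. Height at most 1 is 2ExpSpace-complete, and height at most $h$ is 3ExpSpace-complete for each fixed $h\ge2$. The problem for queries is therefore strictly harder than the problem for languages.

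Our main tool associates with a query finitely many pairs of regular languages. For any class with mild closure properties, the query can be rewritten over the class exactly when the class separates these pairs. This also settles rewritability into the simple fragments, and it extends boundedness by letter to all UCRPQs.

The proof of this transfer theorem follows the plan of the characterization of polynomial closure by Place and Zeitoun (2018), which goes back to Pin and Weil (1997). That characterization requires closure under intersection, which fails for star height. We replace the intersection by a bundle of parallel atoms. Since these atoms may follow different paths, our criterion involves sets of semigroup elements rather than single elements.

**Organization.** Section 2 fixes notation and Section 3 states the results. Section 4 proves the transfer theorem. Sections 5 and 6 give the upper and lower bounds for star height. Section 7 treats simple expressions, and Section 8 concludes.

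## 2 Preliminaries

A *graph database* is a finite directed graph whose edges are labelled by a finite alphabet $\mathbb A$. A *CRPQ* is a conjunction of *atoms* $x\xrightarrow{L}y$, where $L$ is given by a regular expression and some variables are existentially quantified. A *UCRPQ* is a finite disjunction of CRPQs with the same free variables. It is *Boolean* if it has no free variables.

We regard the vertices that interpret the free variables as part of the database. A *match* of a CRPQ extends this interpretation to all variables and gives each atom $x\xrightarrow{L}y$ a directed path from $x$ to $y$, not necessarily simple, with label in $L$. We write $G\models q$ if some disjunct of $q$ has a match in $G$. Satisfaction is preserved by homomorphisms. Containment $\subseteq$ and equivalence $\equiv$ of queries have their usual meaning, and both are decidable (Calvanese et al. 2000).

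We identify a word with the path that it labels. An *expansion* of $q$ is obtained from a disjunct by replacing each atom with a fresh path labelled by a word of its language. If that word is $\varepsilon$, the two ends are identified.

**Lemma 1 (Folklore).** *We have $q\subseteq q'$ iff every expansion of $q$ satisfies $q'$.*

**Star height.** The *height* of an expression is its nesting depth of stars. The *star height* $\mathrm{sh}(L)$ is the least height of an expression for $L$. A *quotient* of $L$ is a language $\{v: xvy\in L\}$ for words $x,y$. A regular language has finitely many quotients. By induction on expressions, star height is not increased by finite unions, concatenations, quotients, morphic images, or intersection with $B^*$ for a set of letters $B$.

Dejean and Schützenberger (1966) proved that, for $m\ge1$, the language
$$L_m=\{w\in\{a,b\}^*: |w|_a\equiv|w|_b \bmod 2^m\}$$
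has star height exactly $m$.

The *star height* $\mathrm{sh}(q)$ of a UCRPQ is the least $h$ such that $q$ is equivalent to a UCRPQ whose expressions all have height at most $h$. The query is *bounded* if $\mathrm{sh}(q)=0$.

**Theorem 2 (Barceló, Figueira and Romero 2019, Theorem 11).** *Boundedness of UCRPQs is ExpSpace-complete. It is hard already for Boolean CRPQs.*

**Separation.** A language $K$ *separates* the pair $(L,L')$ if $L\subseteq K$ and $K\cap L'=\emptyset$. The *separation problem* for a class $\mathcal C$ asks whether some member of $\mathcal C$ separates a given pair of regular languages.

## 3 Main Results

**Theorem 3.** *Given a UCRPQ $q$, one can compute $\mathrm{sh}(q)$ and an equivalent UCRPQ that attains it. Deciding whether $\mathrm{sh}(q)\le h$ is*

1. *2ExpSpace-complete for $h=1$;*
2. *3ExpSpace-complete for every fixed $h\ge2$.*

*The lower bounds hold for Boolean UCRPQs.*

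The hierarchy of queries is strict, but it differs from the hierarchy of languages even on single atoms.

**Proposition 4.** *Let $h\ge1$, and let $x,y$ be free variables.*

1. *The query $x\xrightarrow{L_h}y$ has star height $h$.*
2. *There is a regular language $L$ with $\mathrm{sh}(L)>h$ and $\mathrm{sh}(x\xrightarrow{L}y)\le1$.*

Call a class $\mathcal C$ of regular languages *admissible* if it contains the finite languages and is closed under finite unions and quotients. The languages of star height at most $h$ form an admissible class. A query is *$\mathcal C$-rewritable* if it is equivalent to a UCRPQ whose languages all belong to $\mathcal C$.

**Theorem 5 (Transfer).** *From a UCRPQ $q$ one can compute finitely many pairs of regular languages with the following property. For every admissible class $\mathcal C$, the query $q$ is $\mathcal C$-rewritable iff each pair is separated by a member of $\mathcal C$.*

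Thus $\mathcal C$-rewritability is decidable for every admissible class with a decidable separation problem. One example is the class of first-order definable languages (Place and Zeitoun 2016).

Following Figueira et al. (2024), we write $\mathrm{UCRPQ}(\mathrm{SF},\mathbf a^*)$ for the queries whose languages are finite or of the form $a^*$ for a letter $a$. The fragments $\mathrm{UCRPQ}(\mathrm{SF},\mathbf w^*)$ and $\mathrm{UCRPQ}(\mathrm{SF},\mathbf A^*)$ allow stars of words and of sets of letters, respectively. Allowing stars of finite sets of words gives exactly the expressive power of star height 1, so that target is covered by Theorem 3.

**Theorem 6.**

1. *For each of $\mathrm{UCRPQ}(\mathrm{SF},\mathbf a^*)$, $\mathrm{UCRPQ}(\mathrm{SF},\mathbf w^*)$ and $\mathrm{UCRPQ}(\mathrm{SF},\mathbf A^*)$, deciding whether a UCRPQ is equivalent to a query of the fragment is ExpSpace-complete.*
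2. *For every UCRPQ $q$ there is a least set $B$ such that some equivalent UCRPQ has only letters of $B$ under its stars. This set is computable in exponential space. A single equivalent UCRPQ attains both $B$ and $\mathrm{sh}(q)$.*

## 4 Critical Pairs and Separation

Fix a UCRPQ $q$ with at most $k$ variables in each disjunct.

A *gadget* is a graph with a source vertex and a target vertex. Words are gadgets, and $HH'$ denotes series composition. For a finite set $V\subseteq\mathbb A^+$, the *bundle* $[V]$ has a source, a distinct target, and one fresh path between them for each word of $V$. In particular, $[\emptyset]$ consists of two isolated vertices.

A *context* is a database $G$ with two marked vertices, which may coincide. The database $G\langle H\rangle$ is obtained by identifying them with the source and target of a fresh copy of $H$. We write $H\preceq H'$ if
$$G\langle H\rangle\models q\ \Longrightarrow\ G\langle H'\rangle\models q\qquad\text{for every context }G.$$
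This preorder is preserved by substitution into larger gadgets. It holds whenever some homomorphism $H\to H'$ respects source and target.

### 4.1 Types

We summarize a word by the ways in which a match can use it, as is customary in containment algorithms. Let $\mathcal A$ be the disjoint union of NFAs for the atoms of $q$. Let $\mu(u)$ be the set of pairs of states of $\mathcal A$ joined by a run on $u$. The *type* of $u\in\mathbb A^+$ is
$$\tau(u)=\{(\mu(u_0),\dots,\mu(u_j)) : j\le k,\ u=u_0\cdots u_j,\ u_i\in\mathbb A^+\}.$$

A type has exponential size. To compute $\tau(uv)$, concatenate tuples of $\tau(u)$ and $\tau(v)$, with and without composing the two middle relations, and keep the results with at most $k+1$ entries. Hence $\tau$ is a morphism onto a semigroup $M$ of at most doubly exponential size. Membership in $M$ can be tested in exponential space, by guessing a word letter by letter.

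**Lemma 7.** *If $\tau(u)=\tau(v)$, then $u\preceq v$.*

*Proof.* Take a match in $G\langle u\rangle$. The variables sent into the interior of $u$ cut it into at most $k+1$ factors. Cut $v$ into factors with the same $\mu$-values, and move those variables to the corresponding cuts. A path of the match that enters a factor of $u$ traverses all of it. Replacing each such traversal by the corresponding factor of $v$ preserves acceptance by $\mathcal A$. ∎

We may therefore write a type inside a gadget in place of any word of that type. Parallel copies of a word fold onto each other, so $[V]$ and $[\tau(V)]$ are also interchangeable.

For an idempotent $e\in M$, put $S_e=\tau^{-1}(e)$. This language is closed under concatenation. For $T\subseteq M$, we call the pair $(e,T)$ *critical* if
$$e\not\preceq e\,[T]\,e .$$
The pairs of languages in Theorem 5 are the pairs $(S_e,\tau^{-1}(T))$ with $(e,T)$ critical. A *separator for $(e,T)$* is a language that separates this pair.

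**Observation 8.** *Let $(e,T)$ be critical. Then $e\notin T$, the pair $(e,T')$ is critical for every $T'\subseteq T$, and $(e,eTe)$ is critical.*

The first claim holds because $e\preceq eee$, and the second because $[T']$ embeds in $[T]$. For the third, folding the common prefixes and suffixes of the bundle gives $e[eTe]e\preceq ee[T]ee\preceq e[T]e$.

**Lemma 9.** *Whether $(e,T)$ is critical can be decided in space polynomial in $|T|$ and exponential in the size of $q$.*

*Proof.* Suppose that $G\langle e\rangle\models q$ and $G\langle e[T]e\rangle\not\models q$, and fix a match in $G\langle e\rangle$. Build a context $G'$ as follows. Keep the two marked vertices and the images of variables that lie in $G$. For each ordered pair of kept vertices and each pair of states of $\mathcal A$, check whether $G$ has a nonempty path between the vertices whose label joins the states. If so, add a fresh copy of one such path.

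Then $G'\langle e\rangle\models q$. Also $G'\langle e[T]e\rangle\not\models q$, because $G'$ maps homomorphically to $G$. So it suffices to try contexts made of polynomially many paths. By Lemma 7, each path can be given by its type.

To evaluate $q$ on a graph given in this way, guess one tuple from the type of each path. This subdivides the path into pieces labelled by relations on states. Guess a disjunct and a placement of its variables at the original or subdivision vertices. Then check each atom by reachability in the product with $\mathcal A$. ∎

### 4.2 Proof of Theorem 5

For a UCRPQ $q'$, let $\mathrm{Quo}(q')$ be the finite set of all quotients of its languages. This set is closed under taking quotients. A finite set $V\subseteq\mathbb A^+$ is a *substitute* for $u\in\mathbb A^+$ if it meets every member of $\mathrm{Quo}(q')$ that contains $u$.

**Lemma 10 (Exchange).** *For every UCRPQ $q'$ there is $m\ge1$ with the following property. If $V$ is a substitute for $u$ and $G\langle u^m\rangle\models q'$, then $G\langle u^i[V]u^j\rangle\models q'$ for some $i,j\ge1$.*

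*Proof.* Let $m$ exceed the number of variables of $q'$ by 3, and take a match in $G\langle u^m\rangle$. Some copy of $u$, neither the first nor the last, has no variable in its interior. Add $[V]$ in parallel to this copy.

We reroute the traversals of the copy one at a time. Suppose that the path of an atom with language $L$ currently has label $xuy\in L$, where the displayed $u$ is such a traversal. The quotient $\{v:xvy\in L\}$ contains $u$, so it contains some $v\in V$. Use the path $v$ of the bundle instead. When no traversal remains, delete the copy. ∎

*Proof of Theorem 5.* The critical pairs are computable by Lemma 9.

*Rewritability implies separability.* Let $q\equiv q'$, where the languages of $q'$ belong to $\mathcal C$, and let $(e,T)$ be critical. Let $K\in\mathcal C$ be the union of the members of $\mathrm{Quo}(q')$ that are disjoint from $\tau^{-1}(T)$. We show that $S_e\subseteq K$.

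Suppose that $u\in S_e\setminus K$. Every member of $\mathrm{Quo}(q')$ that contains $u$ meets $\tau^{-1}(T)$, so $u$ has a substitute $V\subseteq\tau^{-1}(T)$. All powers of $u$ have type $e$. Lemmas 7 and 10 therefore give $e\preceq e[\tau(V)]e\preceq e[T]e$, a contradiction.

*Separability implies rewritability.* Choose a separator $K_{e,T}\in\mathcal C$ for each critical pair. For each idempotent $e$, put
$$\beta_e(x,y)=\bigwedge_{T\,:\,(e,T)\text{ critical}}x\xrightarrow{K_{e,T}}y,$$
where the conjunction may be empty. Every word of $S_e$ satisfies $\beta_e$ between its two ends. We claim that
$$e\preceq eXe\quad\text{for every expansion }X\text{ of }\beta_e. \tag{1}$$

If $X$ uses the empty word, then $eXe$ contains the path $ee$ from source to target, and (1) follows. Otherwise, let $T'$ be the set of types of the words that $X$ uses. If $(e,T')$ were critical, the word chosen for $K_{e,T'}$ would have its type in $T'$. This is impossible for a separator. So $(e,T')$ is not critical, which is (1).

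We now use the factorization forest theorem (Simon 1990). It states that every $w\in\mathbb A^+$ has a factorization tree whose depth is bounded in terms of $|M|$. The leaves are letters. Each inner node has either two children, or $r\ge3$ children that all have the same idempotent type.

Fix such a tree for each $w$. By induction on the tree, define a CRPQ $\pi(w)$ with a source variable and a target variable:

- for a letter $a$, it is the atom with language $\{a\}$;
- for a binary node $w_1w_2$, it is the series composition $\pi(w_1)\,\pi(w_2)$;
- for a node $w_1\cdots w_r$ whose children have the idempotent type $e$, it is $\pi(w_1)\,\beta_e\,\pi(w_r)$.

The depth is bounded, so only finitely many CRPQs arise. The word $w$ satisfies $\pi(w)$ between its ends, since $w_2\cdots w_{r-1}\in S_e$ in the third case. By (1) and induction, $w\preceq X$ for every expansion $X$ of $\pi(w)$.

For each expansion of $q$, form a CRPQ by replacing each atom with $\pi(w)$, where $w$ is the word chosen for that atom. If $w=\varepsilon$, use an atom with language $\{\varepsilon\}$. Let $q'$ be the union of the finitely many resulting CRPQs. Its languages belong to $\mathcal C$, and every expansion of $q$ satisfies it.

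Conversely, an expansion of $q'$ arises from an expansion of $q$ by replacing paths $w$, one after another, with gadgets $X\succeq w$. It therefore satisfies $q$. By Lemma 1, $q\equiv q'$. ∎

## 5 Upper Bound

A *cost automaton*, also called a nested distance desert automaton, is an NFA with linearly ordered counters. Transitions may increment or reset a counter, and doing so resets all lower counters. The *value* of a run is the largest counter value that it reaches. The automaton is *limited over $S$* if, for some $\ell$, every word of $S$ has an accepting run of value at most $\ell$.

**Theorem 11 (Kirsten 2005).**

1. *For a fixed number of counters, limitedness over the language of a given DFA is in PSpace.*
2. *Fix $h$, and let $L$ be recognized by a given morphism into a finite monoid. One can build in exponential time a cost automaton, whose number of counters depends only on $h$, with the following property. It is limited over a language $S$ iff $S\subseteq K\subseteq L$ for some $K$ with $\mathrm{sh}(K)\le h$.*

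For this form of item 2, see Bojańczyk (2015, Proposition 1.2 of the full version). The automaton there maps $w$ to the least degree of a string expression of height at most $h$ that contains $w$ and is contained in $L$. Every language of star height at most $h$ has such an expression, and there are finitely many of each degree. A state stores a constant number of subsets of the monoid per nesting level, which gives the size bound.

For height 1 we save an exponential, using the fact that $S_e$ is closed under concatenation. Let $M^1$ be $M$ with a new identity $\tau(\varepsilon)$. For $\alpha,\gamma\in M^1$, a submonoid $U\subseteq M^1$ and $\ell\in\mathbb N$, put
$$W_\ell=\{w:|w|\le\ell,\ \tau(w)\in U\},$$
$$J_\ell=\{v: xvy\in W_\ell^*\text{ for some }x,y\text{ with }\alpha\tau(x)=e=\tau(y)\gamma\}.$$
We call $(\alpha,U,\gamma)$ a *certificate* for $(e,T)$ if $\alpha U\gamma\cap eTe=\emptyset$ and $S_e\subseteq J_\ell$ for some $\ell$.

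**Lemma 12.** *We have $\mathrm{sh}(q)\le1$ iff every critical pair has a certificate. Certificates can be recognized in space polynomial in $|M|$ and $|\mathbb A|$.*

We first derive the upper bounds from this lemma.

*Proof of the upper bounds of Theorem 3.* By Lemma 9, the critical pairs can be enumerated in doubly exponential space. For $h=1$, try all triples $(\alpha,U,\gamma)$ for each pair. By Lemma 12 this stays within 2ExpSpace.

For general $h$, apply Theorem 11 to $L=\mathbb A^*\setminus\tau^{-1}(T)$ and $S=S_e$ for each critical pair. This takes space exponential in $|M|$, hence triply exponential in the size of $q$. By Theorem 5 it decides whether $\mathrm{sh}(q)\le h$.

Trying $h=0,1,\dots$ computes $\mathrm{sh}(q)$. A query attaining it is then found by enumerating candidates and testing equivalence. ∎

*Proof of Lemma 12.* Suppose that $(e,T)$ has a certificate, and let $S_e\subseteq J_\ell$. The language $J_\ell$ is a finite union of quotients of $W_\ell^*$, so it has star height at most 1. If $v\in J_\ell$, then $e\tau(v)e\in\alpha U\gamma$, and so $\tau(v)\notin T$. Thus $J_\ell$ is a separator. If every critical pair has a certificate, Theorem 5 gives $\mathrm{sh}(q)\le1$.

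Conversely, let $\mathrm{sh}(q)\le1$ and let $(e,T)$ be critical. By Observation 8 and Theorem 5, the pair $(e,eTe)$ has a separator $K$ that is a finite union of products of words and of stars of finite sets. Let $\sim$ be a congruence of finite index that saturates each of these stars. Choose a word of $S_e$ from every $\sim$-class that meets $S_e$, and let $z$ be the product of the chosen words.

For large $p$, the word $z^p\in K$ has a factorization $awb$ with the following properties: $w\in W^*$ for one of the stars $W^*$; we have $aW^*b\subseteq K$; and $w$ contains a copy of $z$ that is neither the first nor the last. Put $\alpha=\tau(a)$, $U=\tau(W^*)$ and $\gamma=\tau(b)$. Then $\alpha U\gamma$ is disjoint from $eTe$.

Given $v\in S_e$, let $v'\sim v$ be its chosen representative inside that copy of $z$, and write $w=xv'y$. Then $ax$ and $yb$ belong to $S_e$, and $xvy\in W^*$. So $S_e\subseteq J_\ell$ as soon as $\ell$ bounds the lengths of the words in $W$.

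It remains to test whether $S_e\subseteq J_\ell$ for some $\ell$. We use a cost automaton with one counter and state set $M^1$, where the state is the type of the current factor.

- A state $s$ is initial if $e\in\alpha Us$.
- Reading a letter multiplies the state by its type and increments the counter.
- Whenever the state is in $U$, the automaton may reset the counter and return to the identity.
- A state $s$ is final if $ss'\in U$ and $e\in s'U\gamma$ for some $s'\in M^1$.

Every word of $J_\ell$ has an accepting run of value at most $\ell$. Conversely, a word with such a run lies in $J_{\ell+2|M|}$, because each element of $M^1$ is the type of a word of length at most $|M|$. So the test is limitedness over $S_e$, and Theorem 11(1) applies. ∎

## 6 Lower Bound

### 6.1 A hard intersection

The next lemma uses a folklore device: a run of an automaton can be checked at its odd and even positions separately.

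**Lemma 13.** *For every $h$ there are an alphabet $\Gamma$ and languages $K_1,K_2\subseteq\Gamma^+$ with the following properties. Put $P=K_1\cap K_2$, $D_1=K_1\setminus K_2$ and $D_2=K_2\setminus K_1$.*

1. *The languages $K_1,K_2,D_1,D_2$ have star height at most 1.*
2. *For every finite family of languages of star height at most $h$, there is $p\in P$ such that each member containing $p$ also contains a word of $\Gamma^*\setminus P$.*

*Proof.* Let $\Gamma$ be the set of transitions of the DFA for $L_{h+1}$ whose states are the residues modulo $2^{h+1}$. Let $I$ and $O$ be the transitions that leave and enter the state 0. Let $F\subseteq\Gamma^2$ be the set of pairs of consecutive transitions. Put $K_1=F^+$ and $K_2=IF^*O$.

A word of one of these languages lies outside the other exactly when its first letter, its last letter, or some pair of adjacent letters is wrong. So $D_1$ and $D_2$ are finite unions of products of words and $F^*$. This proves item 1.

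All words of $L_{h+1}$ have even length, so $P$ is the set of nonempty accepting runs. Hence $L_{h+1}\setminus\{\varepsilon\}$ is a morphic image of $P$, and $\mathrm{sh}(P)>h$. Take the union of those sets $Q\cap\Gamma^*$, with $Q$ in the family, that are contained in $P$. This union has star height at most $h$, so it misses some $p\in P$. This $p$ satisfies item 2. ∎

*Proof of Proposition 4.* (1) Let $q'$ be equivalent to $x\xrightarrow{L_h}y$. A nonempty $u\in L_h$ has no substitute $V$ disjoint from $L_h$. Otherwise Lemma 10 would give a word $u^ivu^j\in L_h$ with $v\notin L_h$. So $u$ belongs to a member of $\mathrm{Quo}(q')$ that is contained in $L_h$. Thus $L_h$ is the union of $\{\varepsilon\}$ and such members, and some language of $q'$ has star height at least $h$.

(2) With a new letter $\diamond$, let $L=P{\diamond}P+D_1{\diamond}K_2+K_2{\diamond}D_1$. Consider the union of $x\xrightarrow{D_1\diamond K_2+K_2\diamond D_1}y$ and
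$$\exists x',y'\ \big(x\xrightarrow{K_1}x'\wedge x\xrightarrow{K_2}x'\wedge x'\xrightarrow{\diamond}y'\wedge y'\xrightarrow{K_1}y\wedge y'\xrightarrow{K_2}y\big).$$
Every word of $L$ satisfies this query. In an expansion of the displayed CRPQ, either both $K_1$-words lie in $P$, or one of them lies in $D_1$. In both cases there is an $L$-path from $x$ to $y$. So the query is equivalent to $x\xrightarrow{L}y$.

Suppose that $\mathrm{sh}(L)\le h$. Every word of $L$ contains exactly one $\diamond$, so $L$ is a finite union of sets $R_i{\diamond}R_i'$ whose factors have star height at most $h$. Take $p$ from Lemma 13 for these factors, and take $i$ with $p\in R_i\cap R'_i$. There are words $v\in R_i\setminus P$ and $v'\in R'_i\setminus P$. From $v{\diamond}p\in L$ and $p{\diamond}v'\in L$ we get $v,v'\in D_1$. But then $v{\diamond}v'\notin L$, a contradiction. ∎

Both reductions below produce Boolean queries of the form
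$$q[L,\varphi]=\big(\exists x,y\ x\xrightarrow{\triangleright L\triangleleft}y\big)\vee\varphi,$$
where $\triangleright$ and $\triangleleft$ are new letters. Lemma 1 gives the following.

**Observation 14.** *If $K$ and $L$ agree on all words $v$ with ${\triangleright}v{\triangleleft}\not\models\varphi$, then $q[L,\varphi]\equiv q[K,\varphi]$.*

### 6.2 Height two and above

**Theorem 15.** *For every fixed $h\ge2$, it is 3ExpSpace-hard to distinguish Boolean UCRPQs of star height at most 2 from those of star height greater than $h$.*

We use the nested counters of Stockmeyer (1974). Put $N_1=2^n$ and $N_{\ell+1}=2^{N_\ell}$. Fix a deterministic machine that always halts, decides a 3ExpSpace-complete problem, and uses at most $N_3$ cells, including end markers, on inputs of length $n$.

Let $\Delta_\ell=\{0_\ell,1_\ell\}$ for $\ell\le3$. Let $\Delta_4$ be the set of cell contents, with the machine state attached to the scanned cell, and let $\Delta_5=\{;\}$. The letters of $\Delta_\ell$ have *level* $\ell$, and $\Delta$ is the union of the five sets.

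A *1-counter* is a word of $\Delta_1^n$. For $\ell\le3$, an *$(\ell+1)$-counter* is a word $c_0d_0\cdots c_{N_\ell-1}d_{N_\ell-1}$ with $d_i\in\Delta_{\ell+1}$. Here $c_i$, the *address* of $d_i$, is the $\ell$-counter whose level-$\ell$ digits spell $i$, least significant digit first. A 4-counter thus encodes a configuration.

For a given input, let $w_{\mathrm{run}}$ list the configurations of the run, each followed by a semicolon. A *deviation* is a word $wd$, with $d$ a letter, such that $w$ is a proper prefix of $w_{\mathrm{run}}$ and $wd$ is not a prefix of it. There are finitely many deviations.

A *basic formula* is a UCRPQ with expressions of height at most 1 that is computable from the input in polynomial time. We evaluate it on words, with an extra free variable that names the first vertex.

**Lemma 16.** *There is a basic formula $\psi(x_1,\dots,x_r)$, with $r\ge3$ independent of the input, that has the following properties. Say that a word is* refuted at $(x_1,x_2)$ *if $\psi$ holds in it for all $x_3,\dots,x_r$.*

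1. *The word $w_{\mathrm{run}}$ is not refuted at any pair.*
2. *Every deviation has a pair of vertices at which all words that begin with it are refuted.*

We first prove the theorem from this lemma.

*Proof of Theorem 15.* Take $\Gamma,P,K_1,K_2,D_1,D_2$ from Lemma 13. A *station* is a word $\#_0p_1\#_1\cdots p_r\#_r$ with $p_i\in\Gamma^*$. We call $p_i$ its *entry on track $i$*, and we call an entry outside $P$ a *lie*. A *block spelling* $d_1\cdots d_m\in\Delta^*$ is a word
$${\diamond}\,s_0d_1s_1\cdots d_ms_m$$
in which the $s_j$ are stations. The stations stand for the vertices of the spelled word.

A block is *honest* if it has no lie. It is *legal* if its entries on tracks 1 and 2 lie in $K_1\cup K_2$ and its other entries lie in $K_1$.

The idea is that a rewriting of small height must approximate $P$ from above. On tracks 1 and 2, its choice between $K_1$ and $K_2$ encodes $x_1$ and $x_2$. An expansion of the rewriting then chooses $x_3,\dots,x_r$ by placing lies on the other tracks.

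Let $B$ be the set of honest blocks, which has an expression of constant size. Let $q=q[B^+{\diamond},\varphi]$, where $\varphi$ says that some block followed by $\diamond$ has one of three properties.

- **(a)** It contains a rejecting state, or it contains no accepting state.
- **(b)** It is legal and has an entry in $D_1\cup D_2$, and on some track $i\ge3$ all its entries lie in $K_2$.
- **(c)** It is legal and has stations $x_1,\dots,x_r$ that satisfy $\psi$ in the spelled word. For $i\le2$, the entry on track $i$ lies in $K_1$ at $x_i$ and in $K_2$ at all earlier stations. For $i\ge3$, the entry on track $i$ at $x_i$ lies in $D_1$.

To write $\varphi$, take a variable $z$ with an incoming $\diamond$-edge. Require each variable of $\psi$ to be the start of a station that is reached from $z$ without reading $\diamond$. In the atoms of $\psi$, insert an arbitrary station before each letter. Every condition on a single station has height at most 1. So $\varphi$ has polynomial size, and its expressions have height at most 2.

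*If the machine rejects, then $\mathrm{sh}(q)\le2$.* For a deviation $w$, with its pair $(x_1,x_2)$ from Lemma 16, let $E_w$ be the set of blocks spelling $w$ such that:

- on track $i\le2$, the entry lies in $K_1$ at $x_i$ and in $K_2$ elsewhere;
- all other entries lie in $K_1$.

Let $E$ be the finite union of the sets $E_w$. Let $S$ be the set of stations with entries in $K_2$ on tracks 1 and 2, and in $K_1$ on the other tracks. Both have star height at most 1, so
$$K=E\,(E+\Delta S)^*\,{\diamond}$$
has star height at most 2. We apply Observation 14. Assume that ${\triangleright}v{\triangleleft}\not\models\varphi$.

Suppose that $v\in B^+{\diamond}$. The word $w_{\mathrm{run}}$ has a rejecting state and no accepting state. Since (a) fails, no block of $v$ spells a prefix or an extension of $w_{\mathrm{run}}$. So each spelled word begins with a deviation. As $P=K_1\cap K_2$, we get $v\in K$.

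Suppose that $v\in K$. All blocks of $v$ are legal. Assume that one of them has a lie. If some track $i\ge3$ of this block has no lie, then (b) holds. Otherwise, choose a lie on each such track. These lies belong to $D_1$, so (c) holds by Lemma 16(2). Both cases are excluded, and hence $v\in B^+{\diamond}$.

*If the machine accepts, then $\mathrm{sh}(q)>h$.* Suppose that $q\equiv q'$, where the expressions of $q'$ have height at most $h$. Take $p$ from Lemma 13 for the family $\mathrm{Quo}(q')$. Let $u$ be the block spelling $w_{\mathrm{run}}$ in which every entry is $p$. It has none of the properties (a)–(c).

Let $Q\in\mathrm{Quo}(q')$ contain $u$. The family is closed under quotients. So in any block belonging to $Q$, any entry $p$ can be replaced by some lie without leaving $Q$. Starting from $u$, do this for all entries on tracks 1 and 2, one at a time.

For $i\le2$, let $x_i$ be the first station whose entry on track $i$ is now outside $K_2$, or the first station of the block if there is none. By Lemma 16(1), there are $x_3,\dots,x_r$ for which $\psi$ fails. For each $i\ge3$, replace the entry on track $i$ at $x_i$ by a lie. Call the result $v_Q\in Q$.

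The block $v_Q$ is not honest and fails (a). If it is not legal, it also fails (b) and (c). Suppose that it is legal. Then each track $i\ge3$ has exactly one lie, at $x_i$, and this lie belongs to $D_1$. So (b) fails. A lie in $K_1$ is outside $K_2$, so the only possible witness for (c) is $(x_1,\dots,x_r)$. Thus (c) fails too.

The words $v_Q$ form a substitute $V$ for $u$. The word ${\triangleright}u^m{\diamond}{\triangleleft}$ satisfies $q$ for all $m\ge1$. By Lemma 10, so does some graph ${\triangleright}u^i[V]u^j{\diamond}{\triangleleft}$. But every path from $\triangleright$ to $\triangleleft$ in this graph crosses a dishonest block. Moreover, every branch of the bundle starts with $\diamond$, so a match of $\varphi$ inspects a single block, and no block has (a), (b) or (c). This is a contradiction. ∎

*Proof of Lemma 16.* Let $x$ be a vertex such that the prefix up to $x$ is a proper prefix of $w_{\mathrm{run}}$. We describe how this prefix determines the next letter of $w_{\mathrm{run}}$.

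*Its level.* The level is 2 if the prefix ends in $\Delta_1^n$. It is $\ell+1$ if the prefix ends with a letter of level $\ell\in\{2,3,4\}$ whose address contains no $0_{\ell-1}$. It is 1 otherwise. Each case is a basic test. Level 5 determines the letter, so let the level be $\ell\le4$.

*Its value in the first $\ell$-counter.* Suppose that no letter of higher level precedes $x$. For $\ell\le3$, the letter is $0_\ell$. For $\ell=4$, it is given by the initial configuration. It then depends only on the number of earlier cells, counted up to $n+1$, and on whether its address is the last one. These are basic tests.

*Its value in a later $\ell$-counter.* Let $x'$ be the vertex just before the corresponding letter of the preceding $\ell$-counter. For $\ell\le3$, the new digit is the old one, flipped exactly when all earlier level-$\ell$ digits of the preceding counter are $1_\ell$. For $\ell=4$, the new cell is determined by the old cell and its neighbours. These are basic tests at $x'$.

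*Locating $x'$.* For $\ell=1$, the vertex $x'$ is characterized by the factor from $x'$ to $x$ lying in $\Delta_1^{n-j}\Delta_{>1}^+\Delta_1^j$ for some $j<n$. For $\ell\ge2$, it is characterized by that factor lying in $\Delta_\ell\Delta_{\le\ell}^*\Delta_{>\ell}^+\Delta_{\le\ell}^*$, together with $\mathrm{eq}_{\ell-1}(x',x)$.

Here $\mathrm{eq}_\ell(x',x)$ and $\mathrm{neq}_\ell(x',x)$ say that the $\ell$-counters ending at $x'<x$ are equal and different, respectively. We take
$$\mathrm{eq}_1(x',x)=\exists z\ \Big(z\xrightarrow{\Delta_1^n}x'\wedge\bigwedge_{j<n}z\xrightarrow{\sum_{b\in\Delta_1}\Delta_1^j\,b\,\Delta^*\,b\,\Delta_1^{n-1-j}}x\Big).$$
The formula $\mathrm{neq}_1$ is similar, with a disjunction over $j$ and with opposite digits.

Let $\mathrm{in}_\ell(z,x)$ be the atom $z\xrightarrow{\Delta_\ell\Delta_{\le\ell}^*}x$. On words its negation is basic: either $x\le z$, or the factor from $z$ to $x$ starts outside $\Delta_\ell$, or it contains a letter of higher level. Let $\mathrm{same}(z',z)$ and $\mathrm{diff}(z',z)$ compare the letters that follow $z'$ and $z$. Define
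$$\mathrm{neq}_2(x',x)=\exists z',z\ \big(\mathrm{in}_2(z',x')\wedge\mathrm{in}_2(z,x)\wedge\mathrm{eq}_1(z',z)\wedge\mathrm{diff}(z',z)\big),$$
which is basic. For $\ell=2,3$, define
$$\mathrm{eq}_\ell(x',x)=\forall z',z\ \big(\neg\mathrm{in}_\ell(z',x')\vee\neg\mathrm{in}_\ell(z,x)\vee\mathrm{neq}_{\ell-1}(z',z)\vee\mathrm{same}(z',z)\big).$$

Let $\theta(x,x')$ say that one of the cases above prescribes a letter at $x$, and that a different letter follows $x$. It is a positive Boolean combination of a constant number of universally quantified basic formulas. Moving the universal quantifiers to the front gives $\psi$, with $(x_1,x_2)=(x,x')$.

In $w_{\mathrm{run}}$ every prescribed letter is the actual one, so $\theta$ never holds. In a word that begins with a deviation $wd$, the formula $\theta$ holds at $x=|w|$ and a vertex $x'\le x$ that depends only on $w$. ∎

### 6.3 Height one

**Theorem 17.** *Deciding whether a Boolean UCRPQ has star height at most 1 is 2ExpSpace-hard.*

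A star of a finite set cuts a long word into short pieces. The reduction makes these cuts encode a run of an automaton with doubly exponentially many states.

*Proof.* Put $N=N_2$. A *counter automaton* $\mathcal N$ consists of $n$ in unary, an alphabet $\Sigma$, a finite set $\Omega$ of *controls*, and a partial map $\rho$ from $\Omega\times\Sigma\times\Omega$ to the five conditions
$$\text{true},\qquad j=0,\qquad j=i,\qquad j=i+1,\qquad i=N-1 .$$
Its states are the pairs $(g,i)$ with $g\in\Omega$ and $0\le i<N$. There is a $d$-transition from $(g,i)$ to $(g',j)$ if $\rho(g,d,g')$ is defined and holds. We call $\mathcal N$ *total* if every word labels some path.

Totality is 2ExpSpace-hard, by the argument of Meyer and Stockmeyer (1972) for universality. Take a deterministic machine whose configurations have length $N+1$. A counter automaton with polynomially many controls can detect any of three faults in a purported run:

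- the first configuration is wrong;
- no accepting state occurs;
- a cell disagrees with the three cells above it.

For the last fault, it memorizes three cells, sets the counter to 0, and counts up to $N-1$. Give this automaton one initial control, whose outgoing transitions ignore $i$. Add a letter $\natural$ that leads from each final control to the initial one. If the machine rejects, every $\natural$-free word has a fault, so the automaton is total. If $w$ encodes an accepting run, then $\natural w\natural$ labels no path.

Given $\mathcal N$, add a letter $\Box\notin\Sigma$ whose transitions leave the state unchanged. This does not affect totality. Each of the five conditions holds iff a *test* is passed at every digit position $a<2^n$. For $j=i+1$, the test says that $i$ has a digit 0, and that digit $a$ of $j$ is digit $a$ of $i$, flipped exactly when all lower digits of $i$ are 1. The other tests inspect only digit $a$.

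*The query.* Let $c_i$ be the 2-counter with value $i$, and put
$$Z=\prod_{i<N}\ \prod_{g\in\Omega}c_i\,g\,g\,c_i\,{\bullet}.$$
For a state $s=(g,i)$, write $Z=Z_s^-Z_s^+$, cutting between the two letters $g$ of the factor for $s$.

Let $\Lambda=\Delta_1\cup\Delta_2\cup\Omega\cup\Sigma\cup\{\Box,\bullet\}$. A *segment* of a word is a maximal nonempty factor over $\Lambda$. It is *correct* if it lies in $Z((\Sigma+\Box)Z)^*$. Let $\Xi=\{0',1',!\}$ be a further set of letters. A *challenge* is a word of $C=\{0',1'\}^n\,!$, which we read as a digit position. Put
$$L=({\diamond}+C+{\diamond}\Lambda^+{\diamond})^*.$$
Let $q=q[L,\varphi]$, where $\varphi$ asks for one of the following.

1. A segment whose two neighbouring letters are neither both $\diamond$ nor both in $\Xi$.
2. An incorrect segment between two letters $\diamond$.
3. A segment between two letters of $\Xi$ that contains at least two letters of $\Sigma$.
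4. A factor $c_i\,g\,g'\,c_j$ with $(g,i)\ne(g',j)$.
5. A segment $g\,c_i\cdots c_j\,g'$ that is preceded by a challenge $a$, is followed by a letter of $\Xi$, and contains at most one letter of $\Sigma$. Writing $d$ for that letter, or $d=\Box$ if there is none, we require that $\rho(g,d,g')$ is defined and that $(i,j)$ passes its test at $a$.

These are basic formulas. For items 1 and 3 this is immediate. Item 2 is expressed as in Lemma 16, by pointing at a letter, possibly the closing $\diamond$, that is not permitted after the prefix before it. In a correct segment, each 2-counter copies its predecessor or increments it modulo $N$, according to its place in the list of controls. So $\mathrm{eq}_1$ is the only comparison needed, and no universal quantifier arises.

Items 4 and 5 locate digits by comparing addresses as in $\mathrm{eq}_1$. They do not check that the counters are well formed. Item 4 uses only letters of $\Lambda$, so it has no match in any factor of a correct segment. Item 5 requires the segment to begin in $\Omega\Delta_1$ and end in $\Delta_2\Omega$. Every match of $\varphi$ lies within distance $n+1$ of a single segment.

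*If $\mathcal N$ is total, then $\mathrm{sh}(q)\le1$.* Let $W$ be the finite set that consists of:

- the letter $\diamond$ and all challenges;
- the words ${\diamond}Z_s^-$ and $Z_s^+{\diamond}$, for all states $s$;
- the words $Z_s^+dZ_{s'}^-$, for all $d$-transitions from $s$ to $s'$.

We apply Observation 14 with $K=W^*$. Assume that ${\triangleright}v{\triangleleft}\not\models\varphi$.

Suppose that $v\in L$. By item 2, each segment has the form $Zd_1Z\cdots d_mZ$. Cut its copies of $Z$ at the states of a path labelled $d_1\cdots d_m$. This shows that $v\in W^*$.

Suppose that $v\in W^*$. A segment between letters of $\Xi$ would be a product of words $Z_s^+dZ_{s'}^-$, preceded by a challenge. By item 4 it would describe a path of $\mathcal N$, and by item 3 it would have at most one letter of $\Sigma$. Since $\Box$ preserves the state, item 5 would then hold.

So, by items 1 and 2, every segment is correct and lies between letters $\diamond$. A correct segment neither begins nor ends with a control. It therefore starts in a factor ${\diamond}Z_s^-$ and ends in a factor $Z_{s'}^+{\diamond}$. Thus each segment has two delimiters of its own, and $v\in L$.

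*If $\mathcal N$ is not total, then $\mathrm{sh}(q)>1$.* Let $d_1\cdots d_m\in\Sigma^+$ label no path. Suppose that $q\equiv q'$, where the expressions of $q'$ have height at most 1. Each member of $\mathrm{Quo}(q')$ is a finite union of products $w_0W_1^*w_1\cdots W_t^*w_t$ with finite sets $W_i$. Let $\ell\ge1$ bound all the numbers $t$ and all the word lengths involved. Put
$$Y=Z(\Box Z)^\ell,\qquad X={\diamond}Yd_1Y\cdots d_mY{\diamond},\qquad R=\prod_{a\in C}a^{\ell+1},$$
$$u={\diamond}^{n+2}\,(RXR)^{2\ell+3}\,{\diamond}^{n+2}.$$
Then $u\in L$ and $u\not\models\varphi$.

Let $Q\in\mathrm{Quo}(q')$ contain $u$, and parse $u$ according to one of the products of $Q$. Each $w_i$ meets at most two copies of $RXR$, so some copy lies entirely inside a part matched by a star $W_i^*$. Call the boundaries between the words of $W_i$ *cuts*. Consecutive cuts are at most $\ell$ apart, and deleting factors between cuts leaves a word of $Q$. In that copy of $RXR$, choose:

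- a cut $\kappa_j$ inside the $j$-th copy of $Y$, for $0\le j\le m$;
- for each challenge $a$, a cut $\lambda_a$ in the factor $a^{\ell+1}$ of the first $R$, after its first copy of $a$;
- a cut $\lambda'$ strictly inside the second $R$.

For $1\le j\le m$, obtain $v_{j,a}\in Q$ from $u$ by deleting the factor from $\lambda_a$ to $\kappa_{j-1}$ and the factor from $\kappa_j$ to $\lambda'$. This word has one segment between letters of $\Xi$, so it is not a factor of any word of $L$. That segment is a factor of a correct segment, and its only letter of $\Sigma$ is $d_j$. Hence items 1–4 fail.

Suppose that item 5 holds for $v_{j,a}$. Then $\kappa_{j-1}$ and $\kappa_j$ cut copies of $Z$ at states $s_{j-1}$ and $s_j$. The condition for these controls and $d_j$ is defined, and its test is passed at $a$. If this held for all $j$ and $a$, then $s_0,\dots,s_m$ would be a path labelled $d_1\cdots d_m$. So some $v_Q=v_{j,a}$ does not satisfy $\varphi$.

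The words $v_Q$ form a substitute $V$ for $u$. By Lemma 10, some graph ${\triangleright}u^i[V]u^j{\triangleleft}$ satisfies $q$. It has no path with label in ${\triangleright}L{\triangleleft}$. Because of the padding ${\diamond}^{n+2}$, a match of $\varphi$ would lie inside one copy of $u$ or inside one $v_Q$. This is a contradiction. ∎

Theorems 15 and 17 complete the proof of Theorem 3.

## 7 Simple Expressions and Boundedness by Letter

Call an idempotent $e$ *essential* if $(e,\emptyset)$ is critical. By Observation 8, the first component of every critical pair is essential. Let $A_e$ be the set of letters that occur in $S_e$.

**Lemma 18.** *A UCRPQ is*

1. *bounded iff no idempotent is essential;*
2. *expressible in $\mathrm{UCRPQ}(\mathrm{SF},\mathbf w^*)$ iff, for every essential $e$, no two distinct words of $S_e$ have the same length;*
3. *expressible in $\mathrm{UCRPQ}(\mathrm{SF},\mathbf A^*)$ iff no pair $(e,\{\tau(v)\})$ with $v\in A_e^+$ is critical;*
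4. *expressible in $\mathrm{UCRPQ}(\mathrm{SF},\mathbf a^*)$ iff the condition of item 3 holds and $|A_e|=1$ for every essential $e$.*

*Proof.* Item 1 follows from Theorem 5, because each $S_e$ is infinite. For the other items, consider the finite unions of languages $xKy$, where $x,y$ are words and $K$ is $\{\varepsilon\}$ or a star of the permitted form. This class is admissible, and queries over it have the same expressive power as the fragment. We apply Theorem 5 to it.

(2) Suppose that $S_e$ has at most one word of each length. Then its words commute, so $S_e\subseteq w^*$ for some $w$. Being regular, $S_e$ belongs to the class. It is a separator for each critical $(e,T)$, because $e\notin T$. If instead $S_e$ has two distinct words of equal length, then it has exponential growth. No language of the class contains it, so $(e,\emptyset)$ has no separator in the class.

(3) If the condition holds, then $A_e^*$ is a separator for every critical $(e,T)$, by Observation 8. Conversely, let $(e,\{\tau(v)\})$ be critical with $v\in A_e^+$. Then $(e,\{e\tau(v)e\})$ is critical. Take $u\in S_e$ that contains all letters of $A_e$. For large $p$, a separator in the class would contain $u^{2p}$ in a part $xA^*y$ with $A\supseteq A_e$. It would then contain $u^pvu^p$, which has type $e\tau(v)e$. So there is no such separator.

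(4) The argument is that of item 3, with $A$ a singleton. ∎

*Proof of Theorem 6.* (1) The conditions of Lemma 18 involve criticality tests with $|T|\le1$, and reachability in the Cayley graph of $M$ or in its square. By Lemma 9, they can be checked in exponential space.

For hardness we reduce from boundedness (Theorem 2). Let $\sigma$ replace each letter $a$ by $a(0+1)$, where $0$ and $1$ are new letters. The *decoding* of a database has the same vertices, and an $a$-edge for each path with label in $\sigma(a)$. A database satisfies $\sigma(q)$ iff its decoding satisfies $q$. So if $q$ is bounded, then $\sigma(q)$ is bounded, and it is expressible in all three fragments.

Conversely, let $\sigma(q)\equiv q'$, with $q'$ in one of the fragments. Let $u$ be a word whose type $e$, with respect to $q$, is idempotent. The finite languages and the languages $w^*$ of $q'$ have a bounded number of factors of each length. So for large $p$, some $u'\in\sigma(u^p)$ is not among these factors. Every member of $\mathrm{Quo}(q')$ that contains $u'$ then has the form $A^*$. Hence $\{b\}$ is a substitute for $u'$, where $b\in\{0,1\}$ is the last letter of $u'$.

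Suppose that $G\langle u\rangle\models q$, and obtain $G'$ from $G$ by replacing each $a$-edge with a path $a0$. Then $G'\langle u'^m\rangle\models\sigma(q)$ for all $m\ge1$. By Lemma 10, $G'\langle u'^i\,b\,u'^j\rangle\models\sigma(q)$ for some $i,j\ge1$. Up to isolated vertices, the decoding of this database is $G\langle u^{pi}[\emptyset]u^{pj}\rangle$. So $e$ is not essential, and $q$ is bounded by Lemma 18(1).

(2) Let $B$ be the union of the sets $A_e$ over all essential $e$. It is computable in exponential space as above.

Suppose that some rewriting has only letters of $B'$ under its stars. The languages with such expressions form an admissible class. In each of them, letters outside $B'$ occur a bounded number of times per word. By Theorem 5, one of these languages contains $S_e$, for each essential $e$. Since $S_e$ is closed under concatenation, $A_e\subseteq B'$. Thus $B\subseteq B'$.

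Conversely, take separators of star height at most $\mathrm{sh}(q)$ for all critical pairs, and intersect them with $B^*$. They remain separators, and their star height does not increase. The rewriting built from them in Section 4.2 attains both $B$ and $\mathrm{sh}(q)$. ∎

## 8 Conclusion

Boundedness is the lowest level of a strict and decidable hierarchy of UCRPQs. Membership is ExpSpace-complete at level 0, 2ExpSpace-complete at level 1, and 3ExpSpace-complete at every higher level. One finite family of separation instances governs all these levels, as well as the simple fragments.

**Union.** Our rewritings use union freely, and we have not tried to keep them small. The lower bounds of Theorem 3 also use union in the input. We do not treat the variant in which the rewriting must be a single CRPQ.

**Two-way navigation.** Lemmas 7 and 10 use the fact that a path entering a factor free of variables must traverse all of it. This fails when edges can be followed backwards, although boundedness remains ExpSpace-complete in that setting (Barceló, Figueira and Romero 2019).

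**Open problem 19.** *Is the star height of UCRPQs with two-way navigation computable, and are the complexities the same?*
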